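# Kernel interpolation in rough Sobolev spaces can be consistent for slowly mixing inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum norm interpolation of noisy labels in $H^s(\mathbb R^d)$ is known to be inconsistent for independent inputs and $d/2<s<3d/4$, even with a tuned bandwidth. We ask how far independence can be relaxed. The inputs form a stationary sequence of distinct points, with a density bounded above and below on a Lipschitz domain, and the noise remains independent and Gaussian. If the maximal correlation coefficients of the inputs satisfy $\sum_K\operatorname{cor}(K)/K<\infty$, interpolation is inconsistent for every $s>d/2$, uniformly over bandwidths $\gamma\le1$. Our main result is that this condition is sharp when $d/2<s\le(d+1)/2$ and $(d,s)\ne(1,1)$. For every nonincreasing sequence with $\sum_Ka_K/K=\infty$, we construct inputs with $\operatorname{cor}(K)\le a_K$ and deterministic bandwidths for which the error tends to zero in probability. This includes the Laplace kernel in every dimension $d\ge2$.

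**Keywords:** Kernel interpolation, benign overfitting, mixing processes, radial basis functions

## 1. Introduction

Estimators that fit noisy data exactly can generalize, as has been proved for linear and kernel regression in high dimension (Bartlett et al., 2020; Liang and Rakhlin, 2020). In fixed dimension, the results for standard kernels are negative. Rakhlin and Zhai (2019) proved that Laplace kernel interpolation is inconsistent in odd dimensions for every choice of bandwidth. Buchholz (2022) treated the kernels of $H^s$ with $d/2<s<3d/4$ in all dimensions.

Later lower bounds cover approximate interpolants and Sobolev dot-product kernels on spheres (Haas et al., 2023), translation invariant kernels on grids (Beaglehole et al., 2023), polynomial eigenvalue decay (Li et al., 2024), and the spaces $W^{k,p}$ (Karhadkar et al., 2026). Consistency in fixed dimension has been obtained by changing the estimator, for example with singular or spiked kernels (Belkin et al., 2019; Haas et al., 2023).

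These lower bounds use independent inputs or a regular grid. The geometric step in Buchholz (2022) is a martingale argument, which suggests that much less than independence is needed. One might expect any mixing condition to suffice, since regularized kernel methods remain consistent under strong mixing (Steinwart et al., 2009). For interpolation, dependent data have been studied in high dimensional linear models (Nakakita and Imaizumi, 2022).

We show that the negative result survives down to a logarithmic mixing rate and can fail beyond it. Under the distributional assumptions of Section 2.1, our contributions are as follows.

- For every $s>d/2$, inconsistency holds uniformly in $\gamma\le1$ if the maximal correlations satisfy $\sum_K\operatorname{cor}(K)/K<\infty$. It also holds for $\beta$-mixing inputs, with no condition on the rate.
- For $d/2<s\le(d+1)/2$ and $(d,s)\neq(1,1)$, every nonincreasing rate that violates the summability condition admits inputs for which interpolation with suitable bandwidths is consistent. The kernel is unmodified, and training and test points have the same distribution.
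- In that range, the inconsistency theorem therefore extends to all $\beta$-mixing inputs but not to all strongly mixing inputs.

The summability condition is the one in the central limit theorem of Ibragimov (1975), whose sharpness for that problem was studied by Bradley (1987).

## 2. Setting and main result

### 2.1. Setting

Let $s>d/2$ and $\nu=s-d/2$. Let $k$ have Fourier transform $\hat k(\xi)=(1+|\xi|^2)^{-s}$. For $\nu=1/2$ it is a multiple of the Laplace kernel $e^{-|x|}$. The kernel $k_\gamma=\gamma^{-d}k(\cdot/\gamma)$ reproduces the norm

$$\|f\|_\gamma^2=(2\pi)^{-d}\int(1+\gamma^2|\xi|^2)^s|\hat f(\xi)|^2\,d\xi\ \ge\ \|f\|_{L^2}^2 .$$

For a finite set $X$, let $I_X$ be the orthogonal projection onto the span of the functions $k_\gamma(\cdot-y)$, $y\in X$. The Lagrange function $u_y$ is the element of this span that equals $1$ at $y$ and $0$ on $X\setminus\{y\}$. The minimum norm interpolant of $(x_i,y_i)_{i=1}^n$ and its error are

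$$f_\gamma=\sum_{i=1}^ny_iu_{x_i},\qquad R_n(\gamma)=\|f_\gamma-f^*\|_{L^2(\rho)}^2 .$$

**Assumption 1** *The set $\Omega\subset\mathbb R^d$ is a bounded open Lipschitz domain, and $\rho$ is a probability density on $\Omega$ with $0<c_\rho\le\rho\le C_\rho$, extended by zero.*

**Assumption 2** *The inputs $(x_i)_{i\in\mathbb Z}$ are strictly stationary, have marginal distribution $\rho$, and are almost surely distinct.*

**Assumption 3** *The labels are $y_i=f^*(x_i)+\varepsilon_i$. Here $f^*\in C_c^\infty(\mathbb R^d)$ is not identically zero on $\Omega$, and the $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, independent of the inputs.*

Let $\operatorname{cor}(K)$ be the supremum of the correlations between square integrable functions of $(x_i)_{i\le0}$ and of $(x_i)_{i\ge K}$. This is usually called the $\rho$-mixing coefficient. Let $\beta(K)$ be the total variation distance between the joint law of these two sequences and the product of their laws. Each of the conditions $\operatorname{cor}(K)\to0$ and $\beta(K)\to0$ implies strong mixing.

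### 2.2. Main results

**Theorem 1** *Let $d/2<s\le(d+1)/2$ and $(d,s)\ne(1,1)$. Let $\rho$ satisfy Assumption 1, and let $a_1\ge a_2\ge\dots\ge0$. The following are equivalent.*

1. *$\sum_Ka_K/K=\infty$.*
2. *There are inputs satisfying Assumption 2 with $\operatorname{cor}(K)\le a_K$ for all $K$, and deterministic bandwidths $\gamma_n\in(0,1]$, such that $R_n(\gamma_n)\to0$ in probability for all labels satisfying Assumption 3.*

**Corollary 2** *Under Assumptions 1–3, Laplace kernel interpolation in dimension $d\ge2$ with tuned bandwidth $\gamma\le1$ can be consistent for inputs with $\operatorname{cor}(K)\le1/\log(K+2)$. It cannot be consistent if $\operatorname{cor}(K)=O((\log K)^{-1-\epsilon})$ for some $\epsilon>0$.*

**Remark 3** *The case $(d,s)=(1,1)$ has to be excluded. There $f_\gamma(x)$ is a combination of at most two neighbouring labels, with a weight vector $w$. Given the inputs, it is Gaussian with standard deviation $\sigma|w|$ and mean of modulus at most $\sqrt2|w|\|f^*\|_\infty$. Hence $f_\gamma(x)f^*(x)\le0$ with probability bounded below, which rules out statement 2 for all inputs.*

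### 2.3. Proof overview

The two implications are proved separately. The negative one holds for all $s$ and allows the bandwidth to depend on the data.

**Proposition 4** *Let $s>d/2$ and let Assumptions 1–3 hold. Suppose that $\sum_K\operatorname{cor}(K)/K<\infty$ or that $\beta(K)\to0$. Then for every $\eta>0$ there is $c>0$ such that*

$$\liminf_{n\to\infty}\mathbb P\Big(\inf_{0<\gamma\le1}R_n(\gamma)\ge c\Big)\ge1-\eta .$$

**Proposition 5** *Under the hypotheses of Theorem 1, statement 1 implies statement 2, with $\gamma_n\to0$.*

Together they give Theorem 1 and Corollary 2. There are four ingredients.

**Radial basis function arguments.** For $\nu\le1/2$, the Lagrange functions stay bounded when a bounded number of points collide. We can therefore replace a node by a tiny cluster and compute the limit. On a suitable cluster, the interpolant averages the labels.

**Mixing arguments.** We generate the inputs from a Poisson family of tracks. Each track returns very close to its earlier positions after heavy-tailed waiting times. Hilbert's inequality bounds the maximal correlation in terms of the hazard rate of these times. Divergence of $\sum a_K/K$ is what allows them to be finite.

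**Geometric arguments.** Any fixed cluster is eventually resolved as $n$ grows, so finer clusters must keep forming. We arrange that one level of clusters always averages the noise while the next level forms. Under the hypotheses of Proposition 4, most inputs are instead isolated at scale $n^{-1/d}$.

**Functional analytic arguments.** A projection argument controls the bias. For the lower bound, mean value formulas show that the noise at isolated inputs spreads over a set of positive volume.

**Relation to Buchholz (2022).** We keep the kernels, marginal distributions and noise model of that paper, and its distinction between small and large bandwidths, which goes back to Rakhlin and Zhai (2019). Its bound on the norm of the interpolant is unavailable here, because we assume no lower bound on the distances between inputs. The mean value formulas replace it. Our probability statement is asymptotic, whereas Buchholz obtains $1-O(1/n)$ for independent inputs.

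## 3. Proof

We state the lemmas and deduce the two propositions. The lemmas are proved in Appendix C. Except in Lemmas 12 and 14 and the proof of Proposition 4, $(d,s)$ is as in Theorem 1. Constants may depend on $d,s,\Omega,\rho$, and $\|\cdot\|$ denotes the norm of $L^2(\Omega)$.

### 3.1. The radial basis function part

The first estimate does not involve the separation distance.

**Lemma 6** *There is an exponent $\kappa=\kappa(d,s)$ such that the following hold for all finite $X$, all $y\in X$ and all $\gamma>0$.*

*(a) If $|X|\le M$, then $\|u_y\|_\infty\le C(M)$.*

*(b) If $0<\theta\le1$ and $B(y,\theta\gamma)$ contains at most $M$ points of $X$, then $\|u_y\|^2\le C(M)\theta^{-\kappa}\gamma^d$.*

For a finite nonempty $E\subset\mathbb R^d$, a number $u$ and a vector $\zeta$, consider the linear system

$$\sum_{e\in E}w_e=u,\qquad e\mapsto\sum_{e'\in E}w_{e'}|e-e'|^{2\nu}+\zeta\cdot e\ \text{ is constant on }E. \tag{1}$$

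It has a unique solution, because $|x-y|^{2\nu}$ is strictly conditionally negative definite. Write the solution as $w_e=up_e+\zeta\cdot q_e$. For $\nu<1/2$ only $\zeta=0$ will occur, and we set $q=0$. Put $|p|^2=\sum_ep_e^2$ and $|q|^2=\sum_e|q_e|^2$.

**Lemma 7** *Fix $\gamma$, a finite set $Y$ with Lagrange functions $u_y$, and finite nonempty sets $E_y$. As $r\to0$, the Lagrange function of $y+re$ for the set $\bigcup_y(y+rE_y)$ converges in $L^2(\Omega)$ to*

$$u_y\,p_e(E_y)+\zeta_y\cdot q_e(E_y).$$

*The functions $\zeta_y:\Omega\to\mathbb R^d$ depend only on $Y$ and $\gamma$, vanish if $\nu<1/2$, and satisfy the bound in Lemma 6(b).*

This is a local version of the flat limit of kernel matrices; see Barthelmé and Usevich (2021) for the case of a single cluster.

We now choose the shape of the clusters. If $\nu<1/2$, let $\mu$ be uniform on a unit segment starting at $0$. If $\nu=1/2$, let $\mu$ be uniform on a unit circle centred at $0$. This is where the Laplace kernel requires $d\ge2$.

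**Lemma 8** *For every finite nonempty $E\subset\operatorname{supp}\mu$ we have $|p|\le1$ and $|q|\le C$, and $q=0$ if $|E|=1$. If $E$ consists of $N$ independent samples from $\mu$, then $\Delta(N):=\mathbb E(|p|^2+|q|^2)\to0$ as $N\to\infty$.*

### 3.2. The mixing part

Here we construct the inputs. Poisson families of null recurrent trajectories are a known source of stationary processes (Rosiński and Samorodnitsky, 1996). Selecting the trajectory of smallest rank is borrowed from max-stable processes (de Haan, 1984).

Assume $\sum a_K/K=\infty$. By the Abel–Dini theorem we may decrease the sequence so that also $a_K\le1$ and $a_K\to0$. Put

$$W(x)=9\pi+\sum_{j\le x}a_{j^2}/j .$$

Cauchy condensation gives $W(x)\to\infty$, and Abel–Dini gives $\sum_ja_{j^2}/(jW(j))=\infty$.

**Counters.** Fix integer bases $b_l\ge2$, and put $M_l=b_1\cdots b_l$ and $M_0=1$. A counter is a sequence of digits $t=(t_1,t_2,\dots)$ with $0\le t_l<b_l$. We form $t+1$ by adding one to $t_1$ and carrying. This preserves the uniform distribution on counters.

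The step $t\to t+1$ has *type* $(l,h)$ if it raises digit $l$ to the value $h$. We order the types lexicographically and number them $\tau=1,2,\dots$. A *$\tau$-block* is a maximal run of consecutive counters joined by steps of type at most $\tau$. For $\tau=(l,h)$, a block is specified by the digits above $l$ and one of the conditions

$$t_l\le h,\qquad t_l=h+1,\qquad\dots,\qquad t_l=b_l-1 . \tag{2}$$

It has at most $M_l$ elements.

**Gaps.** Fix integer thresholds $L_1<L_2<\dots$ such that, for $\tau=(l,h)$,

$$L_\tau\ge(M_l+1)^2,\qquad W(\sqrt{L_\tau})\ge\pi(M_l+2)^2 . \tag{3}$$

A gap of type $\tau$ is a positive integer random variable $g$ with

$$\mathbb P(g=j\mid g\ge j)=\mathbf 1_{\{j\ge L_\tau\}}\frac{a_{j^2}}{jW(j)} . \tag{4}$$

It is finite almost surely, since these numbers have infinite sum.

**Marks.** A mark consists of i.i.d. vectors $e_{l,h}\sim\mu$ and an independent i.i.d. sequence $(w_j,v_j)$, uniform on $B\times[0,C_\rho]$. Here $B$ is a ball containing $\Omega+\overline{B(0,1)}$. For $|D|\le1$, let $F(D)=w_J+D$, where $J$ is the first index with $v_J<\rho(w_J+D)$. This is rejection sampling, so $F(D)\sim\rho$. Considering the first index accepted for $D$ or for $D'$ gives

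$$\mathbb P\big(F(D')\ne F(D)+D'-D\big)\le\|\rho(\cdot+D)-\rho(\cdot+D')\|_{L^1}. \tag{5}$$

The right side tends to zero with $|D-D'|$.

**Tracks.** Draw a mark and an independent uniform counter $t$. Given these, draw independent gaps $g_j$, $j\in\mathbb Z$, with the types of the steps $t+j\to t+j+1$. The track $T(i)$ visits time $i$ with counter $t$, visits time $i+g_0$ with counter $t+1$, and continues in this way in both directions. A track records only its set $A$ of visiting times, the counter at each visit, and its mark.

Define a measure on tracks by $\int\phi\,d\Lambda=\mathbb E\sum_{i\le0<i+g_0}\phi(T(i))$. The sequence $(t+j,g_j)_j$ is stationary, so reindexing the visits gives, for $\phi\geq0$,

$$\int\sum_{i\in A}\phi(T,i)\,d\Lambda(T)=\mathbb E\sum_{i\in\mathbb Z}\phi(T(i),i). \tag{6}$$

In particular, $\Lambda$ is $\sigma$-finite and shift invariant, and $\Lambda(i\in A)=1$.

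**Inputs.** Take a Poisson process of pairs $(z,T)$, with $z>0$ and intensity $dz\otimes\Lambda$. We call $z$ the rank of $T$. The ranks of the tracks visiting time $i$ form a Poisson process of rate one. Let $Z_i$ be the smallest of them, and say that its track *wins* time $i$. The winner has law $\Lambda$ restricted to $\{i\in A\}$.

Fix positive radii with $r_1\le1/2$ and $r_{l+1}\le r_l/2$. Using the winner's mark and its counter $t$ at time $i$, define

$$x_i=F\Big(\sum_{l\ge1}r_le_{l,t_l}\Big). \tag{7}$$

The *schedule* is the Poisson process without its marks. Given the schedule, the marks are i.i.d.

**Lemma 9** *For all bases, thresholds and radii as above, the inputs (7) satisfy Assumption 2 and $\operatorname{cor}(K)\le a_K$. Moreover, $\Lambda(i,i+K\in A)\le a_K$.*

### 3.3. The geometric part

We first average Lemma 6 over independent groups of points.

**Lemma 10** *Let $X$ be the union of $G$ independent groups, each consisting of at most $M$ distinct random points with distribution $\rho$. If $G\gamma^d\le Q$, then each of these points $y$ satisfies*

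$$\mathbb E\big(\|u_y\|^2+\|\zeta_y\|^2\big)\le C(M,Q)\gamma^d .$$

For $m\ge1$, say that $n$ is in *phase $m$* if $L_\tau<n\le L_{\tau+1}$ for a type $\tau=(m+1,h)$. The visits of a track to $\{1,\dots,n\}$ then lie in one $\tau$-block. In particular, they are distinguished by their first $m+1$ digits.

Let $G_n$ be the number of tracks that win a time in $\{1,\dots,n\}$, and let $\bar G_n=\mathbb EG_n$. Two times in this window belong to the same *$l$-cluster* if they have the same winner and the same digits $t_1,\dots,t_{l-1}$. There are at most $M_{l-1}G_n$ such clusters. The *multiplicity* of an $l$-cluster is the number of values that $t_l$ takes on it.

**Lemma 11** *Let $N_l\in\mathbb N$ and $\epsilon_l>0$ be prescribed, possibly as functions of $b_1,\dots,b_{l-1}$. The bases and thresholds can be chosen, subject to (3), so that for every $n$ in phase $m$:*

*(a) $\bar G_n\ge m^2$ and $\operatorname{Var}G_n\le\bar G_n^2/m^2$;*

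*(b) the expected number of $m$-clusters of multiplicity at most $N_m$ is at most $\epsilon_m\bar G_n$;*

*(c) the expected number of $(m+1)$-clusters of multiplicity between $2$ and $N_{m+1}$ is at most $\epsilon_{m+1}\bar G_n$.*

Part (c) is needed for the Laplace kernel, where small clusters add variance through $q$. It is the reason why the blocks (2) grow by one digit value at a time.

For the opposite direction, call $x_i$ *$r$-isolated* if its distance to every other point among $x_1,\dots,x_n$ is at least $r$.

**Lemma 12** *Under the hypotheses of Proposition 4, fix $\delta>0$ and put $r=\delta n^{-1/d}$. The expected number of points among $x_1,\dots,x_n$ that are not $r$-isolated is at most $(C\delta^d+o(1))n$.*

### 3.4. The functional analytic part

The next lemma controls the bias.

**Lemma 13** *For the inputs (7), suppose that $\gamma_n\to0$ is deterministic and that $G_n\gamma_n^d\to\infty$ in probability. With $X=\{x_1,\dots,x_n\}$ and bandwidth $\gamma_n$, we have $\|f^*-I_Xf^*\|\to0$ in probability.*

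**Proof of Proposition 5.** Let $C_l=C(M_{l-1},2l)$ be the constant of Lemma 10, and put $\epsilon_l=1/(l^2C_l)$. By Lemma 8, choose $N_l$ so that $\Delta(N)\le\epsilon_l/M_{l-1}$ for $N>N_l$. Choose the bases and thresholds by Lemma 11. For $n$ in phase $m$, set

$$\gamma_n=(m/\bar G_n)^{1/d},$$

and set $\gamma_n=1$ before phase 1. By Lemma 11(a), $\gamma_n\le m^{-1/d}$ and $G_n/\bar G_n\to1$ in probability, so Lemma 13 applies.

Given the inputs, the noise part of the interpolant has expected squared $L^2(\rho)$ norm at most $\sigma^2C_\rho V(X)$, where $V(X)=\sum_{y\in X}\|u_y\|^2$. It remains to choose the radii so that $V(X)\to0$ in probability.

Let $X^{(l)}$ be the set obtained from $x_1,\dots,x_n$ by keeping only the terms of index less than $l$ in (7). Its points correspond to the $l$-clusters. For $y\in X^{(l)}$, let $E_y$ be the set of vectors $e_{l,t_l}$ occurring in its cluster. Given the schedule, $E_y$ is an i.i.d. sample from $\mu$ whose size is the multiplicity, and it is independent of $X^{(l)}$. Define

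$$S=\sum_{y\in X^{(m)}}\big(|p(E_y)|^2+|q(E_y)|^2\big)\big(\|u_y\|^2+\|\zeta_y\|^2\big),\qquad S'=\sum_{y\in X^{(m+1)}}|q(E_y)|^2\|\zeta_y\|^2 .$$

In each sum, $u_y$ and $\zeta_y$ refer to the set being summed over.

Condition on a schedule with $G_n\le2\bar G_n$ and apply Lemma 10, with one group for each winning track. Then separate the clusters by multiplicity and use Lemma 11(b). This gives

$$\mathbb E\big[S\,\mathbf 1_{\{G_n\le2\bar G_n\}}\big]\le C_m\gamma_n^d\Big(\sup_N\Delta(N)\,\epsilon_m\bar G_n+\epsilon_m\bar G_n\Big)\le C/m .$$

The same bound holds for $S'$ by Lemma 11(c), because clusters of multiplicity one have $q=0$. Both bounds hold for all radii. Hence $S,S'\to0$ in probability.

We choose $r_1,r_2,\dots$ successively so that, for every $n$ in phase $m$, each of the following has probability at least $1-1/m$:

$$V(X^{(m+1)})\le2S+\tfrac1m,$$

$$V(X^{(m+2)})\le2V(X^{(m+1)})+2S'+\tfrac1m,$$

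$$V(X)\le V(X^{(m+2)})+\tfrac1m .$$

The first holds for small $r_m$, by (5) and Lemma 7. The second holds for small $r_{m+1}$, by the same facts and $|p|\le1$. For the third, $X^{(m+2)}$ has $n$ distinct points, and $V$ is continuous on configurations of $n$ distinct points. The omitted terms of (7) have total length at most $2r_{m+2}$. By (5), the third inequality therefore holds for small $r_{m+2}$, whatever the later radii are.

Each phase is finite, so each radius is subject to finitely many conditions. Combining the three inequalities gives $V(X)\to0$ in probability. ∎

For the lower bound we use the following mean value formulas.

**Lemma 14** *Let $s>d/2$, let $U$ be open with $\bar U\subset\Omega$, and put $r=\delta n^{-1/d}$ for fixed $\delta>0$. Let $X\subset\Omega$ have $n$ points, with $\operatorname{dist}(X,\partial\Omega)\ge n^{-2}$. Let $\gamma\le1$, and let $f$ lie in the span of the $k_\gamma(\cdot-y)$, $y\in X$, with $\|f-f^*\|\le1$. There is a function $\tilde f$ with the following properties.*

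*(a) If $\gamma\ge r$, then $\tilde f=f$ at every $r$-isolated point of $X$.*

*(b) If $\gamma<r$, then $\tilde f(x)=0$ whenever $\operatorname{dist}(x,X)\ge r$.*

*(c) As $n\to\infty$, uniformly in $X,\gamma,f$ and $x\in U$,*

$$|\tilde f(x)-f^*(x)|^2\le C\int_\Omega\frac{|f(y)-f^*(y)|^2}{r^d(1+|x-y|/r)^{d+1}}\,dy+o(1). \tag{8}$$

**Proof of Proposition 4.** Choose $U$ as in Lemma 14 with $\rho(U)>1-\eta/4$ and $\int_U|f^*|^2>0$. For small $\delta$, Lemma 12 and Markov's inequality show that, with probability at least $1-\eta-o(1)$, at least $n/2$ inputs are $r$-isolated and lie in $U$. Outside a further event of probability $o(1)$, these inputs satisfy $\sum\varepsilon_i^2\ge\sigma^2n/4$. Since $\Omega$ is Lipschitz, a union bound gives $\operatorname{dist}(X,\partial\Omega)\ge n^{-2}$ with probability $1-O(1/n)$.

On the intersection of these events, fix any $\gamma\le1$. We may assume $\|f_\gamma-f^*\|\le1$. If $\gamma\ge r$, sum (8) over the isolated inputs in $U$. They are $r$-separated, so

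$$\sigma^2n/4\le Cr^{-d}\|f_\gamma-f^*\|^2+o(n).$$

If $\gamma<r$, integrate (8) over $U\setminus\bigcup_iB(x_i,r)$ to obtain

$$\int_U|f^*|^2-C\delta^d\|f^*\|_\infty^2\le C\|f_\gamma-f^*\|^2+o(1).$$

For small fixed $\delta$ and large $n$, both inequalities give a positive lower bound that does not depend on $n$ or $\gamma$. Since $\rho\ge c_\rho$ on $\Omega$, the claim follows. ∎

## 4. Conclusion

Under Assumptions 1–3, and for $d/2<s\le(d+1)/2$ with $(d,s)\ne(1,1)$, Ibragimov's summability condition is exactly what a nonincreasing bound on the maximal correlations must satisfy to force inconsistency. This range contains the Laplace kernel for $d\ge2$ and all kernels considered by Buchholz (2022) for $d\le2$.

The construction gives no rate of convergence and uses bandwidths tending to zero. We leave open whether a fixed bandwidth suffices. For $s>(d+1)/2$ we have proved only the negative half of Theorem 1. In that range the Lagrange functions of colliding points are unbounded, so an example would need a different mechanism.

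## Appendix A. Poisson processes and series

Let $\Pi$ be a Poisson process with $\sigma$-finite intensity $\lambda$. Put $D_\omega\Phi=\Phi(\Pi+\delta_\omega)-\Phi(\Pi)$ and $\Phi_j(\omega_1,\dots,\omega_j)=\mathbb ED_{\omega_1}\cdots D_{\omega_j}\Phi$. We use three results from Last and Penrose (2017, Chapters 4 and 18).

- **Mecke equation.** For $\phi\ge0$, $\mathbb E\sum_{\omega\in\Pi}\phi(\omega,\Pi)=\int\mathbb E\phi(\omega,\Pi+\delta_\omega)\,d\lambda(\omega)$.
- **Fock space identity.** For square integrable $\Phi,\Psi$, $\operatorname{Cov}(\Phi,\Psi)=\sum_{j\ge1}\frac1{j!}\langle\Phi_j,\Psi_j\rangle_{L^2(\lambda^j)}$.
- **Poincaré inequality.** For square integrable $\Phi$, $\operatorname{Var}\Phi\le\mathbb E\int(D_\omega\Phi)^2\,d\lambda(\omega)$.

Hilbert's inequality states that $\sum_{i,j\ge1}|\alpha_i\alpha'_j|/(i+j)\le\pi\|\alpha\|_{\ell^2}\|\alpha'\|_{\ell^2}$. The Abel–Dini theorem states that a divergent positive series still diverges when each term is divided by the corresponding partial sum.

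## Appendix B. Functional analytic tools

**(B1)** For $\nu\le1/2$, the kernel $k$ is Hölder continuous with exponent $2\nu$, belongs to $H^{2\nu}$, and satisfies $k(0)-k(x)\sim c|x|^{2\nu}$ as $x\to0$, with $c>0$. These facts follow from the Fourier integral, and from the explicit formula when $\nu=1/2$.

**(B2)** Suppose $|\partial^\alpha\hat g(\xi)|\le C_\alpha(1+|\xi|)^{-2s-|\alpha|}$ for all $\alpha$, with $s>d/2$. Then $g$ is bounded and continuous, and $|\partial^\alpha g(x)|\le C_{\alpha,N}|x|^{-|\alpha|}(1+|x|)^{-N}$ for $x\neq0$ and all $\alpha,N$. The constants depend on $g$ only through the $C_\alpha$ (Stein, 1993, Chapter VI).

**(B3)** For $0<\nu<1$ and $\theta\le1$,

$$\int\sup_{|y|\le\theta\gamma}|g(x+y)-g(x)|^2\,dx\le C\theta^{2\nu}\|g\|_\gamma^2 .$$

This follows by scaling to $\gamma=1$ and summing the local embedding $H^s\subset C^\nu$ over unit cubes.

**(B4)** For every integer $J$ there are an even function $\Upsilon\in C^J$ supported in $B(0,1/4)$ and an integer $J'$ such that $\hat\Upsilon(\xi)\ge c(1+|\xi|)^{-J'}$. A rescaled Wendland function has these properties (Wendland, 2004, Chapters 9 and 10).

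## Appendix C. Omitted proofs

### C.1. Proofs for the radial basis function arguments

#### C.1.1. Proof of Lemma 6

By scaling we take $\gamma=1$.

(a) Let $Y=\{y_1,y_2,\dots\}$ have at most $M$ points. Put $d_1=1$ and $\lambda_1=\delta_{y_1}$. For $j>1$, let $y_j'$ be a nearest earlier point, and put $d_j=\min(1,|y_j-y_j'|)$ and $\lambda_j=\delta_{y_j}-\delta_{y_j'}$.

A bump of height one and radius $d_j$ has squared $H^s$ norm at most $Cd_j^{-2\nu}$. Testing against such a bump at $y_j$ shows that the squared distance of $k(\cdot-y_j)$ from the span of the earlier translates is at least $cd_j^{2\nu}$. The kernel matrix therefore has determinant at least $\prod_jcd_j^{2\nu}$.

The change from the $\delta_{y_j}$ to the $\lambda_j$ is triangular with unit diagonal. Hence the matrix

$$\Gamma_{ij}=d_j^{-2\nu}\int(k*\lambda_j)\,d\lambda_i$$

has determinant at least $c(M)>0$. Its entries are bounded by (B1), so its inverse is bounded by Cramer's rule. Every Lagrange function $v$ of $Y$ satisfies $|\int v\,d\lambda_i|\le1$. It thus has a representation

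$$v=\sum_jc_jd_j^{-2\nu}\,k*\lambda_j,\qquad|c_j|\le C(M). \tag{9}$$

By (B1), $\|v\|_\infty+\|v\|_{L^2(\mathbb R^d)}\le C(M)$.

(b) Put $\delta=\theta/(M+1)$. One of the annuli $j\delta\le|x-y|<(j+1)\delta$, $1\le j\le M$, contains no point of $X$. Let $Y=X\cap B(y,j\delta)$, and let $v$ be the Lagrange function of $y$ for $Y$. Take a cutoff $\chi$ that equals $1$ inside the annulus and $0$ outside it, with derivatives of order $\alpha$ bounded by $C\delta^{-|\alpha|}$.

Multiply $k$ by a cutoff at scale $\delta$ to obtain $\tilde k$ that vanishes near $0$ and equals $k$ on $|x|\ge\delta$. Let $\tilde v$ be (9) with $\tilde k$ in place of $k$. Since $2\nu\le1$, (B2) gives

$$\|\tilde v\|_{H^s}\le C(M)\|\tilde k\|_{H^{s+1}}\le C(M)\delta^{-\lceil s\rceil-1}.$$

We have $\tilde v=v$ on $X\setminus Y$. Comparing values on $X$ gives $u_y=v-I_X((1-\chi)\tilde v)$. Therefore

$$\|u_y\|_{L^2(\mathbb R^d)}\le\|v\|_{L^2(\mathbb R^d)}+\|(1-\chi)\tilde v\|_{H^s}\le C(M)\delta^{-2\lceil s\rceil-1}.\qquad∎$$

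#### C.1.2. Proof of Lemma 7

Fix $x\notin Y$, and let $w_{y,e}^r$ be the values at $x$ of the Lagrange functions of the split set. They are characterized by the vanishing of

$$k_\gamma(\cdot-x)-\sum_{y,e}w^r_{y,e}\,k_\gamma(\cdot-y-re) \tag{10}$$

at all nodes. By Lemma 6(a) they are bounded uniformly in $x$ and $r$. Let $w_{y,e}$ be a subsequential limit as $r\to0$. Passing to the limit in these equations gives $\sum_ew_{y,e}=u_y(x)$.

Write $k_\gamma(0)-k_\gamma(v)\sim c_\gamma|v|^{2\nu}$. Subtract the equations at two nodes of the cluster at $y$, and divide by $c_\gamma r^{2\nu}$. The terms of (10) from outside this cluster are smooth near $y$. Their contribution vanishes in the limit if $\nu<1/2$. If $\nu=1/2$, it converges to the increment of $e\mapsto\zeta_y(x)\cdot e$, where

$$\zeta_y(x)=c_\gamma^{-1}\Big(\nabla k_\gamma(y-x)-\sum_{y'\ne y}u_{y'}(x)\nabla k_\gamma(y-y')\Big).$$

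So the limit solves (1). Uniqueness gives pointwise convergence, and boundedness gives convergence in $L^2(\Omega)$.

To bound $\zeta_y$, take $E_y=\{0,e\}$ with $|e|=1$ and leave the other nodes unchanged. Then (1) gives $\zeta_y\cdot e=w_e-w_0$. Apply Lemma 6(b) to both nodes, with $M+1$ and $\theta/2$, and let $r\to0$. ∎

#### C.1.3. Proof of Lemma 8

For $|E|=1$ we have $p=1$ and $q=0$. Assume $|E|\ge2$.

*The segment.* We use the classical energy maximization problem (Björck, 1956). Identify the segment with $[0,1]$. Let $p$ maximize $\sum p_ep_{e'}|e-e'|^{2\nu}$ over probability vectors, and put $P(x)=\sum_ep_e|x-e|^{2\nu}$. Optimality gives a constant $c$ with $P\le c$ on $E$ and $P=c$ on the support of $p$.

The function $P$ is concave between consecutive support points and increases away from their convex hull. Hence $P\ge c$ everywhere. Thus $p$ solves (1) with $u=1$ and $\zeta=0$, and $|p|^2\le\max_ep_e\le1$.

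Along an infinite i.i.d. sample, the sets $E$ almost surely become dense. The potentials are equicontinuous, so any weak limit $\lambda$ of the measures $p$ has a potential $P_\lambda$ that is constant on $[0,1]$. Since $2\nu<1$, dominated convergence gives

$$\lambda(\{x\})=\lim_{[0,1]\ni y\to x}\frac{P_\lambda(y)-P_\lambda(x)}{|y-x|^{2\nu}}=0 .$$

Hence $\max_ep_e\to0$ almost surely, and $\Delta(N)\to0$.

*The circle.* Order the points $e_j$ cyclically, with angles $\vartheta_j$. Let $\alpha_j\in(0,2\pi)$ be the arc from $e_j$ to $e_{j+1}$, and let $v_j=(e_{j+1}-e_j)/|e_{j+1}-e_j|$. The potential $P(\vartheta)=\sum_j2w_j|\sin((\vartheta-\vartheta_j)/2)|$ satisfies

$$P''+P/4=2\sum_jw_j\delta_{\vartheta_j}.$$

By (1), its values at the nodes are $P_j=c-\zeta\cdot e_j$. Solving the differential equation on each arc gives

$$P'(\vartheta_j+)=-\zeta\cdot v_j+\tfrac12P_j\tan\tfrac{\alpha_j}4,\qquad P'(\vartheta_j-)=-\zeta\cdot v_{j-1}-\tfrac12P_j\tan\tfrac{\alpha_{j-1}}4 .$$

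The difference is $2w_j$. Put $T_j=\tan(\alpha_{j-1}/4)+\tan(\alpha_j/4)$ and eliminate $c$ using $\sum w_j=u$. The result is

$$p_j=\frac{T_j}{\sum_iT_i},\qquad q_j=\frac{v_{j-1}-v_j}2+\frac{T_j}4\Big(\sum_ip_ie_i-e_j\Big).$$

We have $|v_{j-1}-v_j|\le(\alpha_{j-1}+\alpha_j)/2$. Also $\tan(\alpha_j/4)\operatorname{diam}E\le C\alpha_j$, where for $\alpha_j>\pi$ we use $\operatorname{diam}E\le2\pi-\alpha_j$. Hence $|q_j|\le C(\alpha_{j-1}+\alpha_j)$ and $|q|^2\le C\max_j\alpha_j$.

The vector $p$ is a probability vector, and $\max_jp_j\to0$ when $\max_j\alpha_j\to0$. The latter holds almost surely along an i.i.d. sample, so bounded convergence gives $\Delta(N)\to0$. ∎

### C.2. Proofs for the mixing arguments

#### C.2.1. Proof of Lemma 9

Stationarity follows from the shift invariance of $\Lambda$. Given the schedule and the vectors $e_{l,h}$, each $x_i$ has law $\rho$, and inputs with different winners are independent. Different counters on one track give almost surely different sums in (7), because $\mu$ has no atoms. Also $F(D)\ne F(D')$ almost surely for $D\ne D'$. This proves Assumption 2.

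*One track.* Let $\phi,\psi\in L^2(\Lambda)$. Suppose $\phi$ depends only on the mark and on the visits, with their counters, at times $\le0$. Suppose the same for $\psi$ and times $\ge K$. We claim that

$$\int|\phi\psi|\,d\Lambda\le a_K\|\phi\|_{L^2(\Lambda)}\|\psi\|_{L^2(\Lambda)} . \tag{11}$$

Call the gap between consecutive visits $i<i'$ *crossing* if $i<K$ and $i'>0$. Put $M=1$ if $K\le L_1$, and $M=M_l$ if $L_\tau<K\le L_{\tau+1}$ with $\tau=(l,h)$. A track has at most $M$ visits in $(0,K)$, so it has at most $M+1$ crossing gaps. They cover $[0,K]$. By (3), or by $L_1\geq K$ in the first case, one of them has length at least

$$K'=\max\big(\sqrt K,\ K/(M+1)\big).$$

Let $\mathcal G$ be generated by the mark, the counter $t$ and all gaps except $g_0$. For $j\ge K'$, (4) gives

$$\mathbb P(g_0=j\mid\mathcal G)\le\frac{a_K}{W(\sqrt K)}\,\frac{M+2}{j+K}\,\mathbb P(g_0\ge j\mid\mathcal G).$$

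Suppose the gap from $i$ to $i'=i+g_0$ is crossing. Then $\phi(T(i))$ is a function $\phi_i$ of $\mathcal G$ and $i$, while $\psi(T(i))$ is a function $\psi_{i'}$ of $\mathcal G$ and $i'$. Put

$$\alpha_i=|\phi_i|\,\mathbb P(i+g_0>0\mid\mathcal G)^{1/2},\qquad\alpha'_{i'}=|\psi_{i'}|\,\mathbb P(i'-g_0<K\mid\mathcal G)^{1/2}.$$

For $i<K$ and $i'>0$, both of these probabilities are at least $\mathbb P(g_0\ge i'-i\mid\mathcal G)$. Summing over crossing gaps of length at least $K'$ and using (6) gives

$$\int|\phi\psi|\,d\Lambda\le\frac{(M+2)a_K}{W(\sqrt K)}\ \mathbb E\sum_{i<K}\sum_{i'>0}\frac{\alpha_i\alpha'_{i'}}{(K-i)+i'} .$$

By (6) again, $\mathbb E\sum_{i<K}\alpha_i^2$ is the integral of $\phi^2$ times the number of crossing gaps. It is at most $(M+1)\|\phi\|^2_{L^2(\Lambda)}$, and the same holds for $\psi$. Hilbert's inequality, Cauchy–Schwarz and $W(\sqrt K)\ge\pi(M+2)^2$ now give (11). Indicator functions give $\Lambda(0,K\in A)\le a_K$.

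*All tracks.* By density, it suffices to consider bounded functions $\Phi(x_{-N},\dots,x_0)$ and $\Psi(x_K,\dots,x_{K+N})$. Let $H_-\subset L^2(dz\otimes\Lambda)$ consist of the functions of the rank, the mark and the visits in $[-N,0]$ with their counters that vanish when there is no such visit. Define $H_+$ in the same way for $[K,K+N]$. Integrating (11) in $z$ shows that the orthogonal projections satisfy $\|P_-P_+\|_{\rm op}\le a_K$.

Adding a track affects $\Phi$ only through the data defining $H_-$, and has no effect if the track misses $[-N,0]$. Thus $\Phi_j\in H_-^{\otimes j}$, and likewise $\Psi_j\in H_+^{\otimes j}$. The inner product of $\Phi_j$ and $\Psi_j$ is therefore at most $a_K^j\le a_K$ times the product of their norms in absolute value. The Fock space identity and Cauchy–Schwarz give

$$|\operatorname{Cov}(\Phi,\Psi)|\le a_K(\operatorname{Var}\Phi\operatorname{Var}\Psi)^{1/2}.\qquad∎$$

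### C.3. Proofs for the geometric arguments

#### C.3.1. Proof of Lemma 10

Fix an integer $J>\kappa/d$. Let $\theta\le1$ be the largest number such that the open ball $B(y,\theta\gamma)$ meets fewer than $J$ groups other than that of $y$. This ball contains at most $JM$ points. By independence and a union bound,

$$\mathbb P(\theta<v)\le\big(CGM(v\gamma)^d\big)^J\le(CMQ)^Jv^{dJ}.$$

Hence $\mathbb E\theta^{-\kappa}\le C(M,Q)$, and Lemmas 6 and 7 give the claim. ∎

#### C.3.2. Proof of Lemma 11

Write $H_N=\sum_{j\le N}1/j$. Choose the bases successively as perfect squares $b_l\ge(N_l+1)^2$ with

$$2M_{l-1}\Big(\frac{H_{N_l}}{H_{\sqrt{b_l}}}+\frac{N_l^2}{b_l}+\frac1{\sqrt{b_l}}\Big)\le\frac{\epsilon_l}2 . \tag{12}$$

We then choose the thresholds successively. Each requirement below asks only that a threshold be large in terms of the bases and the earlier thresholds. Fix $\tau=(m+1,h)$ and $L_\tau<n\le L_{\tau+1}$.

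*Part (a).* A track wins at most $M_{m+1}$ times in the window, so $G_n\ge n/M_{m+1}$. Adding a track that wins $w$ times changes $G_n$ by at most $w$. The Poincaré inequality and the Mecke equation give $\operatorname{Var}G_n\le M_{m+1}n$. Thus (a) holds if $L_\tau\ge m^2M_{m+1}^3$.

*Irregular tracks.* Call a track regular if its visits to the window form a union of $(\tau-1)$-blocks. Let $D$ be the duration of the $(\tau-1)$-block containing the visit of $T(0)$ at time $0$. It is finite almost surely, and its law involves only the thresholds before $L_\tau$.

By (6), the irregular tracks have $\Lambda$-measure at most $2\mathbb E\min(n,D)=o(n)$. The expected number of times they win is at most $M_{m+1}$ times this quantity. For large $L_\tau$, their expected number of clusters at either level is therefore at most $\frac12\min(\epsilon_m,\epsilon_{m+1})\bar G_n$.

*Regular tracks.* Fix $l\in\{m,m+1\}$. Partition the visits of a regular track to the window into sets $I$ according to the digits below $l$. If the track is added with rank $z$, the set $I$ produces the cluster $\{i\in I:Z_i>z\}$, when this is nonempty.

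Let $Y_I$ be the length of the set of $z>0$ for which its multiplicity lies between $1$ and $N_l$. By the Mecke equation, the expected number of such clusters on regular tracks is $\int_{\rm regular}\sum_I\mathbb EY_I\,d\Lambda$. Counting all nonempty clusters in the same way gives

$$\int_{\rm regular}\sum_I\mathbb E\max_{i\in I}Z_i\,d\Lambda\le M_{l-1}\bar G_n . \tag{13}$$

We have $|I|\le M_{m+1}$, and distinct times in $I$ are at least $L=L_{(m,1)}$ apart. For $z_i\ge0$,

$$\mathbb P(Z_i>z_i\text{ for all }i\in I)=\exp\Big(-\int\max_{i\in A\cap I}z_i\,d\Lambda\Big),$$

where an empty maximum is zero. By Lemma 9, the integral differs from $\sum_iz_i$ by at most $|I|^2a_L\max_iz_i$. As $L\to\infty$, the $Z_i$ therefore converge in law to independent standard exponentials, uniformly in $I$ and the other thresholds.

Both $Y_I$ and $\max_IZ_i$ are continuous functions of the $Z_i$ and are bounded by $\sum_IZ_i$. Only finitely many digit patterns occur. So for large $L$, the ratio $\mathbb EY_I/\mathbb E\max_IZ_i$ is at most twice the upper bounds that we now derive for independent $Z_i$.

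In the independent case, the maximum has mean $H_{|I|}$. The difference between the largest and the $(N+1)$-st largest value has mean $H_N$. The ordering of the indices is uniform and independent of the ordered values.

*Part (b).* Let $l=m$. By (2), all $b_m$ values of digit $m$ occur equally often in $I$. The $N_m+1$ largest $Z_i$ have distinct digits except with probability at most $N_m^2/b_m$. The ratio is thus at most $H_{N_m}/H_{b_m}+N_m^2/b_m$. Now (12), (13) and the bound for irregular tracks give (b).

*Part (c).* Let $l=m+1$. The times in $I$ have distinct values of digit $l$, and $|I|\in\{1,h,h+1\}$. Sets with $|I|=1$ cannot produce multiplicity two. If $h\ge\sqrt{b_l}$, the ratio for the other sets is at most $H_{N_l}/H_{\sqrt{b_l}}$, and we conclude as in (b).

If $h<\sqrt{b_l}$, we count directly over all tracks. By (2), a cluster of multiplicity at least two consists of times with $t_l\le h$. The winner's counter is uniform, so the expected number of such times is at most $n/\sqrt{b_l}\le n/2$. A track that wins any other time in the window wins at most $M_m$ times there. Hence $\bar G_n\ge n/(2M_m)$. The expected number of clusters in (c) is then at most $2M_m\bar G_n/\sqrt{b_l}\le\epsilon_l\bar G_n$. ∎

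#### C.3.3. Proof of Lemma 12

Suppose first that $\beta(K)\to0$. The probability that $x_i$ is within distance $r$ of some $x_j$ with $i+K\le j\le n$ is at most $\beta(K)+Cnr^d$. The same holds for $1\le j\le i-K$. For fixed $K$, the remaining indices contribute $o(1)$, by stationarity and distinctness. Let $n\to\infty$ and then $K\to\infty$.

Now suppose $\sum\operatorname{cor}(K)/K<\infty$, or equivalently $\sum_j\operatorname{cor}(2^j)<\infty$. We use the dyadic variance recursion of Ibragimov (1975). Consider the centred $L^2(\mathbb R^d)$-valued variables

$$\xi_i=|B(0,r)|^{-1/2}\big(\mathbf 1_{B(x_i,r)}-\mathbb E\mathbf 1_{B(x_i,r)}\big),\qquad v(N)^2=\mathbb E\Big\|\sum_{i=1}^N\xi_i\Big\|_{L^2}^2 .$$

Let $\omega(x,y)=|B(x,r)\cap B(y,r)|/|B(0,r)|$. It is at least $2^{-d}$ when $|x-y|\le r$, and it vanishes when $|x-y|\ge2r$. Expanding the square gives

$$v(N)^2=N+\mathbb E\sum_{i\ne j\le N}\omega(x_i,x_j)-N^2b,\qquad0\le b\le Cr^d. \tag{14}$$

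The correlation bound applies to Hilbert space valued variables, by expanding in an orthonormal basis. Move the second half of a sum of length $2N$ forward by $g$ steps. Since $v(1)\le1$, this gives

$$v(2N)\le\sqrt{2(1+\operatorname{cor}(g))}\,v(N)+2g .$$

With $V_j=2^{-j/2}v(2^j)$ and $g=2^{\lfloor j/3\rfloor}$, we obtain

$$V_{j+1}\le\big(1+\operatorname{cor}(2^{\lfloor j/3\rfloor})\big)V_j+2^{1-j/6}.$$

Both error sequences are summable and do not depend on $r$. For fixed $j_0$, distinctness and (14) give $V_{j_0}\to1$ as $r\to0$. Iterating from a large $j_0$ shows that $v(N)^2\le(1+o(1))N$ for the power of two $N\in[n,2n)$. By (14), the expected number of pairs at distance less than $r$ is at most $o(n)+Cn^2r^d$. ∎

### C.4. Proofs for the functional analytic arguments

#### C.4.1. Proof of Lemma 13

Write $\gamma=\gamma_n$. First let $f\in C_c^\infty(\Omega)$ and $g=f-I_Xf$. Then $\|g\|_{L^2}\le\|g\|_\gamma\le\|f\|_{H^s}$. Since $(1-\gamma^2\Delta)^sf\to f$ in $L^2$,

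$$\|g\|_\gamma^2=\langle f,g\rangle_\gamma=\int fg+o(1).$$

Fix $\theta\le1$, and let $B_n=\{x\in\operatorname{supp}f:\operatorname{dist}(x,X)>\theta\gamma\}$. Given the schedule, $X$ contains $G_n$ independent samples from $\rho$. For large $n$, it follows that $\mathbb E|B_n|\le C\,\mathbb E\exp(-c\theta^d\gamma^dG_n)\to0$.

Since $g$ vanishes on $X$, (B3) and Cauchy–Schwarz give $|\int fg|\le C_f(\theta^\nu+|B_n|^{1/2})$. Letting $n\to\infty$ and then $\theta\to0$ proves the claim for $f$.

In general, use a partition of unity to write $f^*=f_1+f_2+f_3$. Here $f_1\in C_c^\infty(\Omega)$, $f_3$ vanishes on $\Omega$, and $f_2\in C_c^\infty$ has arbitrarily small $L^2$ norm. Then $I_Xf_3=0$, and $\|f_2-I_Xf_2\|\le\|f_2\|_\gamma\to\|f_2\|_{L^2}$. ∎

#### C.4.2. Proof of Lemma 14

*Step 1: a bound outside $\Omega$.* Take $\Upsilon$ and $J'$ from (B4) with $J=\lceil s\rceil$. Put $\epsilon=n^{-2}$ and $g=f*\epsilon^{-d}\Upsilon(\cdot/\epsilon)$. By the reproducing property, $\langle g,\phi\rangle_\gamma$ depends only on the values of $\phi$ within distance $\epsilon/4$ of $X$.

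Let $\chi$ be a cutoff at scale $\epsilon$ that equals one there and is supported within distance $\epsilon/2$ of $X$. Then $\|g\|_\gamma^2=\langle g,\chi g\rangle_\gamma$, and $\chi g$ depends only on $f|_\Omega$. Therefore

$$\|f\|_{H^{-J'}}\le C\|g\|_\gamma\le C\|\chi g\|_{H^J}\le C\epsilon^{-J}\|f\|\le Cn^{2J}. \tag{15}$$

*Step 2: mean value formulas.* Fix an integer $N>2Jd+J'+d+1$. We set $\tilde f=f*\psi_r$ with $\psi_r=r^{-d}\psi(\cdot/r)$. The function $\psi$ will satisfy

$$\int\psi=1,\qquad|\partial^\alpha\psi(x)|\le C(1+|x|)^{-N}\quad(|\alpha|\le J'), \tag{16}$$

with $C$ independent of $\gamma$ and $r$.

If $\gamma<r$, fix $\phi\in C_c^\infty(B(0,1))$ with integral one, and put $\psi=(1-(\gamma/r)^2\Delta)^s\phi$. These functions form a bounded subset of the Schwartz class, and $k_\gamma*\psi_r=r^{-d}\phi(\cdot/r)$. This gives (16) and (b).

If $\gamma\ge r$, put $P(\xi)=((r/\gamma)^2+|\xi|^2)^s$. Then $k_\gamma(r\,\cdot)$ is a multiple of the function $k_0$ with $\hat k_0=1/P$. Fix $\chi_0\in C_c^\infty(B(0,1))$ equal to one near $0$, and define $k_1$ by $\hat k_1=(1-\chi_0)/P$. By (B2), $k_1$ is uniformly bounded and $(1-\chi_0)k_1$ is bounded in the Schwartz class.

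Evaluation at $0$ and the moments of order at most $N$ are linearly independent functionals on $C_c^\infty(B(0,1))$. We can therefore choose $\omega$ in a fixed bounded subset of a finite dimensional subspace so that

$$\phi=\chi_0k_1-\omega\quad\text{satisfies}\quad\phi(0)=0,\qquad\int x^\alpha\phi=0\quad(|\alpha|\le N).$$

Define $\hat\psi=1-P\hat\phi$. Then $k_0-k_0*\psi=\phi$, which vanishes at $0$ and on $|x|\ge1$. This gives (a).

To check (16), note that $\hat\psi=\chi_0+P\,\mathcal F[(1-\chi_0)k_1+\omega]$. On $|\xi|\ge1$, this function and its derivatives decay rapidly and uniformly. On $|\xi|\le1$ we have $|\partial^\alpha P|\le C|\xi|^{-|\alpha|}$ and $|\partial^\alpha\hat\phi|\le C|\xi|^{N+1-|\alpha|}$ for $|\alpha|\le N$. So $\hat\psi$ has uniformly bounded derivatives up to order $N$ there, and $\hat\psi(0)=1$. This proves (16).

*Step 3: the estimate.* Fix $\Theta\in C_c^\infty(\Omega)$ with $0\le\Theta\le1$ and $\Theta=1$ near $\bar U$. Put $w=f-f^*$. For $x\in U$, (15) and (16) give

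$$\big|((1-\Theta)w)*\psi_r(x)\big|\le\|w\|_{H^{-J'}}\|(1-\Theta)\psi_r(x-\cdot)\|_{H^{J'}}\le Cn^{2J}r^{N-d-J'}=o(1).$$

Also $f^**\psi_r=f^*+O(r)$. Hence $\tilde f(x)-f^*(x)=(\Theta w)*\psi_r(x)+o(1)$. Cauchy–Schwarz with the weight $|\psi_r|$ gives (8). ∎
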